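# A Short Proof of Max Flow Min Cut for Submodular Higher Order MRF-MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**—Arora, Banerjee, Kalra and Maheshwari associate a gadget based flow graph with a 2-label MRF-MAP problem whose clique potentials are submodular. Their main theorem says that in this graph the max flow equals the min cut, and that a min cut gives an optimal labeling. We prove the theorem by an induction whose step is one submodular inequality. Each clique receives private copies of its nodes, and the constraints that tie the copies together are exchanged for flow values one at a time. The proof uses no residual graph, augmenting path, tight set, compactness argument or LP duality, and it gives an integral flow for integral costs. We make explicit one convention on cut capacities without which the theorem is false. For potentials given as tables we also recover the running time $O(2^kk^3n|\mathcal C|^2)$, for $n$ pixels and $|\mathcal C|$ cliques of size at most $k$, using a push-relabel procedure with a short analysis.

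**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Submodular Functions, Max Flow Min Cut

## 1 Introduction

A 2-label MRF-MAP problem asks for the cheapest way to assign labels $a$ and $b$ to a set $\mathcal P$ of $n$ pixels. If a labeling is identified with the set $A$ of pixels labeled $a$, its energy is

$$E(A)=\sum_{p\in A}D_p(a)+\sum_{p\in\mathcal P\setminus A}D_p(b)+\sum_{c\in\mathcal C}W_c(A\cap c). \tag{1}$$

Here $D_p$ is the data term of pixel $p$, and $\mathcal C$ is a family of *cliques*, each a set of at most $k$ pixels. All costs are finite real numbers. Throughout, every clique potential $W_c$ is *submodular*:

$$W_c(B)+W_c(B')\ge W_c(B\cup B')+W_c(B\cap B'),\qquad B,B'\subseteq c .$$

Arora et al. [1] minimize (1) in a flow graph where capacities constrain sets of edges. Their main result [1, Theorem 4.7] is that max flow equals min cut in this graph, so that a max flow certifies an optimal labeling. They compute both in $O(2^kk^3n|\mathcal C|^2)$ steps.

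This theorem and its close relatives have been proved along three lines.

- **Augmenting Path Approaches:** One takes a max flow and shows that reachability in its residual graph defines a cut of the same value. This is the method of Lawler and Martel [2] for polymatroidal networks, of [1], and of Kolmogorov [3, Propositions 3 and 4]. Kolmogorov's proof, given for an equivalent network, is the simplest earlier proof that we know.
- **Convexity Based Approaches:** One shows that a relaxation of (1) is exact and applies duality. Cooper [4] gives such a linear program. The Lovász extension is used for sums of submodular functions in [5] and for polymatroidal networks in [6].
- **Reduction Based Approaches:** One rewrites the problem as a submodular flow problem [3, Section 3], to which the theorems of Edmonds and Giles [7] and Frank [8] apply.

Each line needs some preparation.

- **Residual Structure:** The first needs the existence of a max flow and a residual graph defined through exchange capacities. It also needs augmentation along paths that may revisit a clique, and closure of tight sets under union and intersection. Integrality takes a further argument [3, Section 4.1].
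- **Duality:** The second needs LP or convex duality, together with the greedy algorithm or a rounding argument.
- **General Theorems:** The third moves the work into a more general result.

We give a proof that needs none of these. It starts from the min cut value and chooses numbers one after another, never revising a choice. Each number exists because a submodular inequality shows that a certain interval is nonempty. When all have been chosen they form a max flow.

The ingredients have a history. Copying variables is the basis of dual decomposition [9], and both copies and a return edge appear in the reduction of [3]. The statement of our Lemma 4.1 is the case of Frank's feasibility theorem [8] in which edges have no bounds. Its proof follows the idea of fixing one edge at a time, known from inductive proofs of that theorem and of Hoffman's circulation theorem (see [10]), and it resembles the extension step of the Hahn–Banach theorem. Our contribution is the resulting direct proof. Once the terminal edges and the return edge are treated as cliques, no edge bounds remain. The induction then reduces to one inequality, and the capacity and conservation constraints can all be read off its conclusion.

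Sections 2 and 3 recall the dual problem and the flow graph. Section 4 proves the theorem. Section 5 removes a normalization assumption. Section 6 recovers the running time of [1] with a different algorithm, and Section 7 concludes. The main argument is given in the text, and the supporting lemmas are proved in the Appendix. No proof relies on a cited result.

## 2 Primal Dual Schema

Call a potential *normalized* if

$$W_c\ge 0\qquad\text{and}\qquad W_c(\emptyset)=W_c(c)=0 .$$

This is the setting of the flow graph of [1], where uniform labelings are free and the zero flow is feasible. We assume it in Sections 2 to 4. Section 5 shows that nothing is lost.

The dual of the LP relaxation used in [1] has a variable $U_p$ for each pixel and variables $V_{c,p,a},V_{c,p,b}$ for each $p\in c$. As in [1], we set $V_{c,p,b}=0$. We write $V_{c,p}$ for $V_{c,p,a}$, and $V_c(B)$ for $\sum_{p\in B}V_{c,p}$. The dual then maximizes $\sum_pU_p$ subject to

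$$U_p\le D_p(a)+\sum_{c\in\mathcal C:\,p\in c}V_{c,p},\qquad U_p\le D_p(b),\qquad V_c(B)\le W_c(B)\quad(B\subseteq c). \tag{2}$$

The last inequality is the *dual feasibility constraint* (DFC) of the pair $(c,B)$, and its *cost* is $W_c(B)$. Adding constraints from (2) gives $\sum_pU_p\le E(A)$ for every labeling $A$.

## 3 The Flow Graph

### 3.1 Gadgets, Flows and Cuts

Put $d_p=\min\{D_p(a),D_p(b)\}$ and $d=\sum_pd_p$. The graph of [1] has a source $s$, a sink $t$ and a node for each pixel. Its *terminal edges* are $s\to p$, of capacity $D_p(a)-d_p$, and $p\to t$, of capacity $D_p(b)-d_p$. We keep edges of capacity zero for uniformity. The *gadget* of a clique $c$ has two auxiliary nodes $m_c,n_c$, an edge $m_c\to n_c$, and edges $p\to m_c$ and $n_c\to p$ for each $p\in c$.

A *flow* $f$ is nonnegative on the edges and is conserved at all nodes except $s$ and $t$. It obeys the terminal capacities, and it obeys every DFC with

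$$V_{c,p}=f_{n_cp}-f_{pm_c}.$$

Its *value* is the amount entering $t$.

An $(S,T)$ *cut* is a partition of the nodes with $s\in S$ and $t\in T$. Its edges are those directed from $S$ to $T$.

**Definition 3.1.** *A* cut cover *is a set of DFCs $(c,B)$ with $B\subseteq T$, such that every cut edge $n_c\to p$ has $p\in B$ for some member $(c,B)$. The* capacity *of a cut is the total capacity of its terminal edges plus the least total cost of a cut cover. It is infinite if the cut contains one of the uncapacitated edges $p\to m_c$ or $m_c\to n_c$.*

The condition $B\subseteq T$ is not written in [1, Definition 4.2], although the covers in the proof of [1, Lemma 6.2] satisfy it. Section 3.3 shows that it cannot be omitted.

### 3.2 Terminal Edges as Cliques

We regard a terminal edge $u\to w$ of capacity $\kappa$ as a clique $\{u,w\}$ whose potential is $\kappa$ on $\{w\}$ and zero on the other three subsets. This potential is submodular and normalized. Let $\mathcal H$ consist of $\mathcal C$ and these terminal cliques, and let $\mathcal N=\mathcal P\cup\{s,t\}$.

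For numbers $V_{c,p}$, with $p\in c\in\mathcal H$, define the *excess* $e$ and the *cut function* $K$ by

$$e(p)=\sum_{c\in\mathcal H:\,p\in c}V_{c,p},\qquad e(X)=\sum_{p\in X}e(p),\qquad K(X)=\sum_{c\in\mathcal H}W_c(X\cap c),$$

where $p\in\mathcal N$ and $X\subseteq\mathcal N$. The flow constraints become

$$V_c(B)\le W_c(B),\qquad B\subseteq c\in\mathcal H, \tag{3}$$

$$V_c(c)=0,\qquad c\in\mathcal H, \tag{4}$$

$$e(p)=0,\qquad p\in\mathcal P. \tag{5}$$

The following lemma records this change of notation.

**Lemma 3.2.** *For normalized submodular potentials:*

1. *Flows of value $v$ and solutions of (3)–(5) with $e(t)=v$ can be converted into each other, preserving integrality.*
2. *For each $A\subseteq\mathcal P$, the least capacity of a cut with $T\cap\mathcal P=A$ is $K(A\cup\{t\})=E(A)-d$.*

### 3.3 Example

The instance in [1, Section 3.5] has one clique $c=\{x_1,x_2,x_3,x_4\}$ and a flow of value 51. Its potential has $W_c(\{x_2\})=71$ and $W_c(\{x_1,x_2\})=31$, and the edge $s\to x_1$ has capacity 20. The cut with $T=\{x_1,x_2,t\}$ has capacity $20+31=51$, which matches the flow.

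Now take $T=\{x_2,t\}$. Apart from edges of capacity zero, its only edge is $n_c\to x_2$, so its capacity is 71. Without the condition $B\subseteq T$ we could cover this edge by $\{x_1,x_2\}$ at cost 31, which is less than the value of the flow. The condition is therefore needed even for the inequality max flow $\le$ min cut.

## 4 Max Flow and Min Cut

Let $\mu$ be the min cut capacity. By Lemma 3.2, it is the minimum of $K(X)$ over the sets $X\subseteq\mathcal N$ that contain $t$ but not $s$. Summing (3) gives

$$e(X)=\sum_{c\in\mathcal H}V_c(X\cap c)\le K(X). \tag{6}$$

For a flow and such a set $X$, the left side is $e(t)$. Hence no flow has value above $\mu$. We must find a flow that reaches it.

Let $I$ be a finite set. A *tie* is a pair $(i,j)$ of elements of $I$. For $Y\subseteq I$ put

$$\Delta_{ij}(Y)=[i\in Y]-[j\in Y],$$

where $[\cdot]$ is 1 if its argument holds and 0 otherwise. The set $Y$ *respects* the tie if $\Delta_{ij}(Y)=0$.

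**Lemma 4.1.** *Let $F$ be a real valued submodular function on the subsets of $I$, and let a set of ties be given. Suppose that $F(Y)\ge0$ whenever $Y$ respects all the ties. Then there are numbers $\lambda_{ij}$, one for each tie, such that*

$$F(Y)\ge\sum_{(i,j)}\lambda_{ij}\Delta_{ij}(Y)\qquad\text{for every }Y\subseteq I.$$

*If $F$ is integer valued, they can be chosen to be integers.*

*Proof.* We use induction on the number of ties. With no ties there is nothing to prove. Otherwise fix a tie $(i,j)$, and let $\mathcal L$ be the family of sets that respect all the other ties. If $Y,Z\in\mathcal L$ have $\Delta_{ij}(Y)=1$ and $\Delta_{ij}(Z)=-1$, then $Y\cup Z$ and $Y\cap Z$ respect every tie, so

$$F(Y)+F(Z)\ge F(Y\cup Z)+F(Y\cap Z)\ge0 .$$

Hence there is a number $\lambda_{ij}$, integral if $F$ is, that is at least every such $-F(Z)$ and at most every such $F(Y)$. The function $F-\lambda_{ij}\Delta_{ij}$ is then nonnegative on all of $\mathcal L$. It is submodular because $\Delta_{ij}$ is additive. Apply the induction hypothesis to it and the remaining ties. ∎

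We obtain the flow from the lemma in three steps.

*Add a return clique.* Let $r=\{s,t\}$ have the additive potential $W_r(B)=\mu\,([s\in B]-[t\in B])$. Then

$$K(X)+W_r(X\cap r)\ge0\qquad\text{for every }X\subseteq\mathcal N. \tag{7}$$

Indeed, if $X$ contains $t$ but not $s$, this says $K(X)\ge\mu$. In all other cases both terms are nonnegative.

*Copy the nodes.* Let $I$ be the set of pairs $(c,p)$ with $p\in c\in\mathcal H\cup\{r\}$, and tie together every two copies of the same node. A set $Y\subseteq I$ is a choice of a subset $Y_c\subseteq c$ for each clique, and $F(Y)=\sum_cW_c(Y_c)$ is submodular. If $Y$ respects all ties, then there is one set $X$ with $Y_c=X\cap c$ for all $c$, so $F(Y)\ge0$ by (7).

Apply Lemma 4.1, and let $V_{c,p}$ be the coefficient of $[(c,p)\in Y]$ in $\sum\lambda_{ij}\Delta_{ij}(Y)$. Each tie contributes opposite amounts to two copies of one node. With $c$ ranging over $\mathcal H\cup\{r\}$, we thus have

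$$\sum_cV_c(Y_c)\le\sum_cW_c(Y_c)\quad(Y\subseteq I),\qquad\qquad\sum_{c\ni p}V_{c,p}=0\quad(p\in\mathcal N). \tag{8}$$

*Read off the flow.* Taking all but one $Y_c$ empty in (8) gives (3) for every clique, including $r$. In particular $V_c(c)\le W_c(c)=0$. The numbers $V_c(c)$ add up to zero by (8), so each is zero, which is (4). Now discard $r$. It contains no pixel, so (8) gives (5), and at the sink it gives

$$e(t)=-V_{r,t}\ge-W_r(\{t\})=\mu .$$

Together with (6) and Lemma 3.2, this proves the theorem.

**Theorem 4.2.** *Let the clique potentials be submodular and normalized, and let cut capacities be as in Definition 3.1. Then in the gadget based flow graph*

$$\text{max flow}\;=\;\text{min cut}\;=\;\min_{A\subseteq\mathcal P}E(A)-d .$$

*Giving label $a$ to exactly the pixels on the sink side of any min cut minimizes $E$. If all costs are integers, there is an integral max flow.*

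The optimal dual solution of [1] follows at once. Given a max flow $f$, put $U_p=d_p+f_{pt}$. Conservation at $p$ reads $f_{pt}=f_{sp}+\sum_{c\in\mathcal C:\,p\in c}V_{c,p}$, so the two terminal capacities at $p$ give the two bounds on $U_p$ in (2). Also $\sum_pU_p=d+\mu=\min E$. The dual therefore attains the energy of a labeling, and the LP relaxation is exact.

## 5 Arbitrary Uniform Labeling Costs

A general submodular potential is normalized by moving an additive function into the data terms. The greedy vector of Edmonds [11] does this in one step, as noted in [3].

**Lemma 5.1.** *Every energy (1) with submodular potentials differs by a constant from an energy on the same cliques with normalized submodular potentials. For potentials given as tables, the conversion takes $O(k2^k)$ steps per clique. It preserves integrality.*

After this reparametrization, Theorem 4.2 applies to every 2-label problem with submodular clique potentials.

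## 6 Computing a Max Flow

The choices in Lemma 4.1 range over exponentially many sets, so the running time needs its own argument. We use the push-relabel method of Goldberg and Tarjan [12], an option mentioned without analysis in [1]. Fujishige and Zhang [13] carried this method over to submodular constraints, and Frank and Miklós [14] showed that it can do without lexicographic rules. The procedure below is an adaptation of these ideas. Its bound is not new, since it matches that of submodular incremental breadth first search [15], as stated in [16].

### 6.1 Pushes and Heights

We maintain (3) and (4), but in place of (5) we only require $e(p)\ge0$ at each pixel. The *slack* of $B\subseteq c$ is $R_c(B)=W_c(B)-V_c(B)$, and $B$ is *tight* if its slack is zero.

A *push* from a pixel $p$ to another node $q$ in a clique $c\in\mathcal H$ subtracts

$$\delta=\min\Bigl\{e(p),\ \min_{B:\ q\in B\subseteq c\setminus\{p\}}R_c(B)\Bigr\}$$

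from $V_{c,p}$ and adds it to $V_{c,q}$. We allow $\delta=0$. The push changes $R_c(B)$ by $\delta\,([p\in B]-[q\in B])$, so it preserves all three conditions. Each node also has an integer height $h$, and pushes only go downward.

**Algorithm 1** Max Flow by Sweeps

```
1: Set V = 0, then saturate every edge s -> p;
2: Set h(s) = n + 2, and h = 0 at t and at all pixels;
3: while some pixel has positive excess do            (one sweep)
4:     List the pixels in order of nonincreasing height;
5:     for each pixel p in the list do
6:         for each clique c in H containing p do
7:             for each q in c with h(q) < h(p) do
8:                 Push from p to q in c;
9:         if e(p) > 0 then raise h(p) by 1;
```

### 6.2 The Level Invariant

The analysis rests on one property, proved in the Appendix.

**Lemma 6.1.** *Let the potentials be normalized and submodular. At all times after line 2, for every $c\in\mathcal H$ and every integer $j$, there is a tight set $B$ with*

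$$\{p\in c:h(p)<j\}\ \subseteq\ B\ \subseteq\ \{p\in c:h(p)\le j\}.$$

Call $j$ *vacant* if no node has height $j$, and let $X_j=\{p\in\mathcal N:h(p)<j\}$. For a vacant $j$ the two bounds in the lemma coincide. Then $X_j\cap c$ is tight in every clique, and (6) becomes

$$e(X_j)=K(X_j). \tag{9}$$

### 6.3 Correctness and Complexity Analysis

No pixel reaches height $2n+4$. Suppose that one has just been raised to it. One of the $n+1$ values $j=n+3,\dots,2n+3$ is vacant. The nodes outside $X_j$ are pixels, and one of them has positive excess. Since $e(\mathcal N)=0$ by (4), we get $e(X_j)<0\le K(X_j)$, contrary to (9). So there are at most $n(2n+3)$ raises.

A sweep without a raise is the last one. In such a sweep each pixel ends its turn with zero excess, and the pixels after it are no higher, so they do not push to it. There are therefore $O(n^2)$ sweeps.

At termination (5) holds, so $V$ is a flow. One of $j=1,\dots,n+1$ is vacant, and $X_j$ contains $t$ but not $s$. By (9), $e(t)=K(X_j)$. By (6) and Lemma 3.2, the flow is maximum and $X_j\cap\mathcal P$ is an optimal labeling.

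A pixel in no clique of $\mathcal C$ carries no flow and can be given its cheaper label in advance. We may thus assume $n\le k|\mathcal C|$. A sweep makes at most one push for each ordered pair of nodes in each clique, and a push scans and updates a table of $2^{|c|}$ slacks. The terminal cliques and a bucket sort in line 4 take $O(n)$ steps. One sweep therefore costs $O(2^kk^2|\mathcal C|)$, and we obtain the following.

**Theorem 6.2.** *Let the clique potentials be submodular and given as tables, and let every pixel lie in some clique. Normalization followed by Algorithm 1 finds a max flow, a min cut and a minimizer of (1) in $O(2^kk^2n^2|\mathcal C|)$ arithmetic operations and comparisons. Since $n\le k|\mathcal C|$, this is within the bound $O(2^kk^3n|\mathcal C|^2)$ of [1].*

## 7 Conclusion

The max flow min cut theorem for 2-label submodular energies follows from one observation. If two labelings of the copies break only one tie, and break it in opposite directions, then their union and intersection break none. Each tie can therefore be replaced by a multiplier, and the multipliers form the flow. The running time of [1] follows separately from one invariant on heights. We have not reanalyzed the augmenting path routine of [1], and we make no claim about the practical speed of Algorithm 1.

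## Appendix

### Proof of Lemma 3.2

1) On a terminal clique $c=\{u,w\}$ coming from the edge $u\to w$, put $V_{c,w}=-V_{c,u}=f_{uw}$. Then (3) says exactly that $0\le f_{uw}\le\kappa$.

In a gadget, conservation at $m_c$ and $n_c$ implies (4). Conversely, given (4), set

$$f_{n_cp}=\max\{V_{c,p},0\},\qquad f_{pm_c}=\max\{-V_{c,p},0\},\qquad f_{m_cn_c}=\sum_{p\in c}f_{pm_c}.$$

This conserves flow at both auxiliary nodes. In either direction, the DFCs are the constraints (3) for $c\in\mathcal C$, and $e(p)$ is the net inflow at $p\in\mathcal N$.

2) The terminal edges of the cut have total capacity

$$\sum_{p\in A}D_p(a)+\sum_{p\in\mathcal P\setminus A}D_p(b)-d .$$

This is also the contribution of the terminal cliques to $K(A\cup\{t\})$. It remains to show that the gadget of $c$ contributes $W_c(A\cap c)$ when its auxiliary nodes are placed optimally.

If $c\subseteq A$, placing both in $T$ costs $0=W_c(c)$, and no placement costs less. Otherwise finite capacity forces $m_c,n_c\in S$. The cut edges of the gadget are then $n_c\to p$ for $p\in A\cap c$, and a cover of them is a family of sets whose union is exactly $A\cap c$. Submodularity and nonnegativity give $W_c(B\cup B')\le W_c(B)+W_c(B')$. So the single set $A\cap c$ is a cheapest cover. ∎

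### Proof of Lemma 5.1

List the pixels of $c$ as $p_1,\dots,p_{|c|}$, and let $P_i=\{p_1,\dots,p_i\}$, with $P_0=\emptyset$. Put

$$g_{p_i}=W_c(P_i)-W_c(P_{i-1}),\qquad W'_c(B)=W_c(B)-W_c(\emptyset)-\sum_{p\in B}g_p .$$

The function $W'_c$ is submodular and vanishes on $\emptyset$ and $c$. For $p_i\in B$, submodularity applied to $B\cap P_i$ and $P_{i-1}$ gives

$$g_{p_i}\le W_c(B\cap P_i)-W_c(B\cap P_{i-1}).$$

For $p_i\notin B$ the right side is zero. The right sides over all $i$ sum to $W_c(B)-W_c(\emptyset)$, so $W'_c(B)\ge0$.

Replace $W_c$ by $W'_c$, and add $g_p$ to $D_p(a)$ for each $p\in c$. This subtracts the constant $W_c(\emptyset)$ from $E$. Each of the at most $2^k$ table entries takes $O(k)$ additions and subtractions. ∎

### Proof of Lemma 6.1

The sets $\emptyset$ and $c$ are always tight. The union and intersection of tight sets $B,B'$ are tight, since their slacks are nonnegative and

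$$R_c(B\cup B')+R_c(B\cap B')\le R_c(B)+R_c(B')=0 .$$

Call a set $B$ as in the lemma a *witness* for $(c,j)$. Initially $\{p\in c:h(p)\le j\}$ is a witness, because it is $\emptyset$, or $c$, or the set $\{p\}$ in the clique of a saturated edge $s\to p$. Two operations change the state.

1) *A push from $p$ to $q$ in $c$.* If a witness for $(c,j)$ contains $p$, then $h(q)<h(p)\le j$, so it also contains $q$. Its slack therefore cannot increase, and it stays tight.

2) *A raise of $p$ from $j$ to $j+1$.* The only new requirement is that, for each $c\ni p$, the witness for $(c,j)$ must omit $p$. Let $B$ be the old witness.

Since $p$ still has positive excess, each of its pushes in this turn was limited by a slack. So for every $q\in c$ with $h(q)<j$, the push to $q$ in $c$ left a tight set $B_q$ that contains $q$ and omits $p$. Later pushes from $p$ cannot increase the slack of a set that omits $p$, so $B_q$ is still tight.

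The set $B\cap\bigcup_qB_q$, with an empty union read as $\emptyset$, is therefore tight. It contains every node of $c$ of height less than $j$, and it lies in $B\setminus\{p\}$. It is the new witness. ∎
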